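\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\thmin}{\underline{\theta}}
\newcommand{\thmax}{\bar{\theta}}

\title{\bf Monopoly, Quality, and the Shape of Information Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A monopolist posts a menu of qualities and prices, and a buyer then decides what to learn about his value. Mensch, Ravid, and Thereze show that quality is distorted downward when learning costs are affine in the distribution of posterior means. We extend their theorem to smooth convex costs that are separable across value thresholds. We also prove that under mutual-information costs, with any bounded non-degenerate prior, every purchased quality is strictly below its efficient level, and that finitely many qualities are sold if production costs are analytic. The theorem does not extend to all smooth convex costs. If costs are an increasing, convex, differentiable transformation of mutual information, or of the variance of the posterior mean, overprovision is ruled out for all priors and production costs exactly when the transformation is linear.
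\end{abstract}

\section{Introduction}

Firms often design product lines for customers who have yet to work out what they need. A household choosing an insurance plan or a broadband contract first sees the options, and only then decides how much effort to put into forecasting its usage. The menu thus helps determine the private information it is meant to screen.

When private information is exogenous, a monopolist degrades quality (Mussa and Rosen, 1978). Mensch, Ravid, and Thereze (2026), henceforth MRT, show that this prediction survives flexible learning, provided learning costs are affine in the distribution of the buyer's posterior mean. That assumption rules out marginal costs that rise as the buyer learns more. Beyond binary priors, it also leaves out mutual information, the standard cost in models of rational inattention. MRT explain why their argument breaks down for non-affine costs and leave that case open. We ask whether the direction of the distortion depends on how learning is priced.

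\paragraph{The Model} We keep the MRT environment and change the cost of information. A seller with convex production costs commits to a menu. The buyer observes it, acquires any information he likes at a cost, and selects an item. We judge the efficiency of his purchase relative to the information he acquired.

\paragraph{Results} Our first result concerns smooth convex costs that are \emph{threshold separable}: the marginal cost of learning whether one's value exceeds $x$ may rise with how much one has learned about that same question. This class contains the affine costs of MRT. Theorem~\ref{thm:local} shows that their conclusion holds throughout the class. Provided it is efficient to serve all types, every realized type below the highest possible value receives strictly too little quality.

Our second result concerns mutual information. For every bounded non-degenerate prior and every positive price of attention, all purchased qualities are strictly too low, including the highest (Theorem~\ref{thm:shannon}). We express the distortion as a series of nonnegative covariances. The result also covers single-crossing preferences that are not linear in the buyer's value. With linear preferences and analytic production costs, the seller sells only finitely many qualities, even when values are continuously distributed.

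Our third result shows that the distortion can be reversed. Let costs be an increasing, convex, differentiable transformation of mutual information, or of a posterior-mean separable measure such as variance. Theorem~\ref{thm:up} shows that for \emph{every} nonlinear transformation there are a prior and a production cost under which all optimal menus sell a quality that would be excessive even for the highest possible value. Hence MRT's theorem is false for the full class of Gateaux differentiable costs that they discuss. It also fails for a smooth posterior-separable cost with three values (Proposition~\ref{prop:three}). The force behind these examples is distraction. Premium products draw the buyer's attention, which makes it more expensive for him to discover that he should not buy at all.

\paragraph{Related Literature} The closest paper is MRT, whose Theorem~2 we strengthen. We borrow their cost-compensating allocations, which rest on the duality of Dworczak and Martini (2019) and Dizdar and Kov\'a\v{c} (2020). MRT already note that these allocations, and perturbations of them that hold the signal fixed, remain available with differentiable costs. They also introduce the contraction of the buyer's signal that we use. The new step in Theorem~\ref{thm:local} is to control the change in the allocation that such a contraction forces when costs are not affine. Smooth nonlinear costs of the distribution of posterior means go back to Ravid, Roesler, and Szentes (2022).

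Mensch (2022) studies the sale of an indivisible good under posterior-separable costs. Our parametrization of menus in Section~\ref{sec:shannon} is a version of his contour mechanisms. It relies on the logit characterization of behavior under the cost of Sims (2003); see Mat\v{e}jka and McKay (2015), Caplin, Dean, and Leahy (2019) and, for general choice sets, Denti, Marinacci, and Montrucchio (2020) and Engh (2026). Deriving discreteness from analyticity is familiar from single-agent problems (Jung, Kim, Mat\v{e}jka, and Sims, 2019).

Cr\'emer, Khalil, and Rochet (1998) and Szalay (2009) study screening when the agent chooses from a restricted family of experiments. The idea that one party may gain by using up another's attention appears, in a disclosure setting, in Persson (2018).

\section{Model}\label{sec:model}

A seller (she) offers a buyer (he) a compact menu $M\subseteq[0,\bar q]\times\mathbb R$ that contains $(0,0)$. An item $(q,t)$ gives the buyer $\theta q-t$ and the seller $t-\kappa(q)$. The value $\theta$ has prior $F_0$ on $\Theta=[\thmin,\thmax]\subseteq\mathbb R_+$, with mean $\theta_0$, where $\thmin<\thmax$ both lie in the support. The production cost $\kappa$ is continuously differentiable and strictly convex, with
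\[
\kappa(0)=0,\qquad \kappa'(0)<\thmin,\qquad \kappa'(\bar q)\ge\thmax .
\]

After seeing $M$, the buyer chooses a distribution $\tau$ of posteriors that averages to the prior. He pays $C(\tau)\ge0$, which is zero if he learns nothing. He then observes his posterior and picks an item. An \textbf{outcome} consists of a menu and a strategy for the buyer. It is \textbf{incentive compatible} (IC) if the strategy is optimal given the menu, and \textbf{seller optimal} if it maximizes expected profit among IC outcomes. A quality $q$ bought at posterior mean $\theta$ is \textbf{underprovided} if $\kappa'(q)<\theta$ and \textbf{overprovided} if $\kappa'(q)>\theta$.

We call the distribution $F$ of the posterior mean a \textbf{signal}. Define
\[
S_F(x)=\int(\theta-x)_+\,F(d\theta)-(\theta_0-x)_+ ,
\]
the value of the signal to someone deciding whether to buy one unit at price $x$. The set $\mathcal I$ of signals consists of the distributions on $\Theta$ with mean $\theta_0$ and $S_F\le S_{F_0}$. A point $x$ is $F$-\textbf{pooling} if $S_F(x)<S_{F_0}(x)$.

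When costs depend only on $F$, we write $C(F)$ and use direct mechanisms, as MRT do. An \textbf{allocation} is a nondecreasing $Q:\Theta\to[0,\bar q]$. It gives a buyer with posterior mean $\theta$, and the seller, the payoffs
\[
V_Q(\theta)=\int_{\thmin}^{\theta}Q(x)\,dx,\qquad
\pi_Q(\theta)=\theta Q(\theta)-\kappa(Q(\theta))-V_Q(\theta).
\]
The outcome $(Q,F)$ is IC if $F$ maximizes $\int V_Q\,d\tilde F-C(\tilde F)$ over $\tilde F\in\mathcal I$.\footnote{Randomizing over qualities at a given posterior mean is not seller optimal. Replacing the lottery by its mean leaves the buyer's payoffs unchanged and lowers production costs.}

A seller-optimal outcome exists if $C$ is a weakly continuous function of $F$, or if the prior is finite and $C$ is weakly continuous in $\tau$. The argument is that of MRT's Lemma~1: transfers can be confined to $[0,\thmax\bar q]$, menus and strategies then form compact sets, and the buyer's best responses have a closed graph.

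\section{Downward Quality Distortions}\label{sec:local}

This section extends MRT's theorem to costs whose marginal rate varies with what the buyer learns.

\begin{definition}[Threshold-Separable Costs]
The cost $C$ is \textbf{threshold separable} if
\[
C(F)=\int_\Theta\chi\bigl(x,S_F(x)\bigr)\,dx,
\]
where $\chi:\Theta\times\mathbb R_+\to\mathbb R_+$ satisfies $\chi(x,0)=0$ and has jointly continuous derivatives $\chi_s>0$ and $\chi_{ss}\ge0$ in its second argument.
\end{definition}

MRT assume $C(F)=\int c\,dF-c(\theta_0)$, with $c$ thrice differentiable and $c''$ positive and bounded. This is the case $\chi(x,s)=c''(x)s$. A non-affine example is $C(F)=\int(S_F+S_F^2)\,dx$.

\begin{theorem}\label{thm:local}
Suppose $C$ is threshold separable and $(Q,F)$ is seller optimal. Then
\[
\kappa'(Q(\theta))<\theta\quad\text{for every }\theta\in\supp F\setminus\{\thmax\}.
\]
If $\thmax$ is an atom of $F$, then $\kappa'(Q(\thmax))=\thmax$. If $\thmax\in\supp F$ is not an atom, $Q(\thmax)$ can be reset to satisfy this equality without affecting optimality.
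\end{theorem}

To see the difficulty, suppose the seller wants the buyer to pool some of two realizations $\theta_1<\theta_2$. With affine costs, and in a range where the buyer is indifferent about learning, she can have him do so without changing the menu. With convex costs, pooling lowers the marginal cost of information, and the buyer would undo it. To stop him, the seller must flatten the quality schedule, which has a first-order effect on profit.

Threshold separability confines the flattening to $[\theta_1,\theta_2]$. Flattening at $x$ lowers the quality of all types above $x$. If $\theta_2$ is not underprovided, this can hurt the seller only to the extent that realized types between $x$ and $\theta_2$ are underprovided. The distortion at $\theta_1$ is therefore bounded by an integral of the distortions between $\theta_1$ and $\theta_2$. By Gronwall's inequality, no realized type in the range below $\theta_2$ is underprovided either. The seller then gains by cutting quality on the whole range and above it.

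\section{Mutual Information and Finite Menus}\label{sec:shannon}

Now let $C=\lambda I$, where $\lambda>0$ and $I(\tau)=\int D_{KL}(\mu\|F_0)\,\tau(d\mu)$ is mutual information.\footnote{The implied cost of a signal need not be affine. With a uniform prior on three equally spaced values, $F_0$ costs $\lambda\log3$, while $\epsilon F_0+(1-\epsilon)\delta_{\theta_0}$ can be generated at cost $\frac23\epsilon\lambda\log 3+o(\epsilon)$.} In this section the buyer's utility may be $v(\theta,q)-t$, where $v(\theta,0)=0$ and $v'=\partial v/\partial q$ is continuous and strictly increasing in $\theta$. The baseline model has $v'=\theta$.

We index outcomes by a nonzero finite measure $\omega$ on $[0,\bar q]$. Given $\omega$, define
\begin{equation}\label{eq:omega}
\begin{gathered}
Z(\theta)=\int e^{v(\theta,q)/\lambda}\omega(dq),\quad
N(q)=\int \frac{e^{v(\theta,q)/\lambda}}{Z(\theta)}F_0(d\theta),\quad
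T(q)=\lambda\log\frac{N(q)}{N(0)},\\
\sigma_\theta(dq)=\frac{e^{v(\theta,q)/\lambda}}{Z(\theta)}\omega(dq),\quad
\mu_q(d\theta)=\frac{e^{v(\theta,q)/\lambda}}{Z(\theta)N(q)}F_0(d\theta),\quad
G(dq)=N(q)\omega(dq).
\end{gathered}
\end{equation}
Note that $F_0(d\theta)\sigma_\theta(dq)=G(dq)\mu_q(d\theta)$. So if value $\theta$ draws quality from $\sigma_\theta$, quality has distribution $G$, and the posterior given $q$ is $\mu_q$.

\begin{lemma}\label{lem:omega}
For every $\omega$, the menu $\{(q,T(q)):q\in[0,\bar q]\}$ and the choice rule $\sigma$ form an IC outcome. Conversely, every IC outcome is represented by some $\omega$, in the following sense: quality is drawn from $\sigma_\theta$ and, almost surely, a buyer who purchases $q$ holds the posterior $\mu_q$ and pays at most $T(q)$.
\end{lemma}

Two further objects describe the distortion:
\[
\rho(\theta)=\frac{d\mu_0}{dF_0}(\theta)=\frac1{N(0)Z(\theta)},\qquad
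Kf(\theta)=\int\Bigl(\int f\,d\mu_q\Bigr)\sigma_\theta(dq).
\]
The belief $\mu_0$ is the one at which the buyer would walk away, whether or not he ever does. The operator $K$ draws a purchase from the true value and then redraws a value from the resulting posterior.

\begin{theorem}\label{thm:shannon}
Suppose $C=\lambda I$. A seller-optimal outcome exists. Let $\omega$ represent any such outcome.
\begin{enumerate}
\item[(i)] Every $q>0$ in $\supp G$ satisfies
\begin{equation}\label{eq:wedge}
\int v'(\theta,q)\,\mu_q(d\theta)-\kappa'(q)\ \ge\ \sum_{n=0}^\infty\Cov_{\mu_q}\bigl(v'(\cdot,q),-K^n\rho\bigr)\ >\ 0 .
\end{equation}
Each term of the series is nonnegative, and the first inequality is an equality if $q<\bar q$.
\item[(ii)] If $v(\theta,q)=\theta q$ and $\kappa$ is real analytic on a neighborhood of $[0,\bar q]$, then $\supp G$ is finite.
\end{enumerate}
\end{theorem}

In the baseline model, zero quality is underprovided because $\kappa'(0)<\thmin$. So part~(i) implies that every realized type is underprovided, however cheap attention is. The proof of part~(i) uses only that $\kappa$ is continuously differentiable.

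The series in \eqref{eq:wedge} plays the role of the inverse hazard rate in standard screening. The seller's first-order condition says that the shadow value $h(\theta)$ of a buyer with true value $\theta$ solves $h=\lambda(1-\rho)+Kh$. The first term is increasing, since low values are the ones that tempt the buyer to walk away. The operator $K$ preserves monotonicity, since higher values buy higher qualities and higher qualities indicate higher values. Hence $h$ is increasing. At a quality that is sold, the profit margin equals the posterior expectation of $h$, so the margin rises with quality. A rising margin means that marginal willingness to pay exceeds marginal cost.

\paragraph{Example. (No learning)} Suppose $v=\theta q$ and the optimum sells a single quality $q\in(0,\bar q)$ with probability one. Then $\mu_q=F_0$ and $K\rho$ is constant, so \eqref{eq:wedge} becomes
\[
\kappa'(q)=\frac{\int\theta e^{-\theta q/\lambda}F_0(d\theta)}{\int e^{-\theta q/\lambda}F_0(d\theta)}<\theta_0 .
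\]
The seller tailors the product to the pessimistic belief the buyer could have acquired.\hfill$\blacksquare$

\section{Upward Quality Distortions}\label{sec:up}

We now let learning of any kind raise the price of all further learning. Let $C=\phi(J)$, where $\phi:\mathbb R_+\to\mathbb R_+$ is convex and continuously differentiable, with $\phi(0)=0$ and $\phi'(0)>0$. The amount of information $J$ is either mutual information or
\begin{equation}\label{eq:J}
J=\int c(\theta-\theta_0)\,F(d\theta).
\end{equation}
Here $c:\mathbb R\to\mathbb R_+$ is any fixed twice continuously differentiable function with $c''>0$, $c(0)=c'(0)=0$, and $c(-L)/L\to\infty$ as $L\to\infty$. Taking $c(x)=x^2$ gives the variance of the posterior mean. Utility is again $\theta q-t$.

\begin{theorem}\label{thm:up}
Fix $J$ and $\phi$ as above, and let $C=\phi(J)$.
\begin{enumerate}
\item[(i)] If $\phi$ is linear, then for all $(F_0,\kappa,\bar q)$ as in Section~\ref{sec:model}, no seller-optimal outcome overprovides quality with positive probability.
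\item[(ii)] If $\phi$ is not linear, there are $(F_0,\kappa,\bar q)$ as in Section~\ref{sec:model} for which seller-optimal outcomes exist and each of them has $\kappa'(q)>\thmax$ with positive probability. The prior can be taken finite, and binary under \eqref{eq:J}. The cost $\kappa$ can be taken smooth, increasing, and strongly convex.
\end{enumerate}
\end{theorem}

Under \eqref{eq:J}, the cost is convex and Gateaux differentiable, with the strictly convex derivative $\phi'(J)c(\cdot-\theta_0)$. It therefore lies in the class that MRT discuss in their Section~7.

For intuition, suppose efficient quality is close to some $q_0$ for all values, and that selling much less is very wasteful. A seller who never overprovides then sells almost the same product to everyone, and the buyer learns almost nothing. Her price is limited by his option to check, at the low marginal rate $\phi'(0)$, whether his value is very low. Adding wasteful upgrades gives him a reason to learn, and this raises the marginal rate. When the lowest value is far enough below the others, the resulting increase in the base price outweighs the cost of the upgrades.

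The same force can operate with \textbf{posterior-separable} costs, $C(\tau)=\int H\,d\tau-H(F_0)$. With two values and a smooth, strongly convex $H$, Theorem~\ref{thm:local} applies. One more value is enough to overturn its conclusion.

\begin{proposition}\label{prop:three}
There are a prior with three values, a smooth, increasing, and strongly convex $\kappa$ as in Section~\ref{sec:model}, and a posterior-separable cost with $H$ real analytic and strongly convex, for which seller-optimal outcomes exist and each of them has $\kappa'(q)>\thmax$ with positive probability.
\end{proposition}

\section{Concluding Remarks}

\textbf{Which nonlinearity matters.} Theorems~\ref{thm:local} and~\ref{thm:up} both allow increasing marginal costs. The cost $\int S_F+\int S_F^2$ never leads to overprovision, whereas $\int S_F+(\int S_F)^2$ does for some priors and production costs (note that $\int S_F$ is half the variance of $F$). Only under the second does learning about high values raise the cost of learning about low ones.

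\medskip\noindent\textbf{Scope.} We characterize the absence of overprovision within the families $\phi(J)$, not among all convex costs. In particular, we do not know whether overprovision can occur under the sum of a mutual-information cost and an affine cost. Our counterexamples use marginal production costs that rise sharply near one quality, and they do not settle what happens for a prescribed production cost.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Caplin, A., M. Dean, and J. Leahy. 2019. ``Rational Inattention, Optimal Consideration Sets, and Stochastic Choice.'' \emph{Review of Economic Studies} 86.

Cr\'emer, J., F. Khalil, and J.-C. Rochet. 1998. ``Contracts and Productive Information Gathering.'' \emph{Games and Economic Behavior} 25.

Denti, T., M. Marinacci, and L. Montrucchio. 2020. ``A Note on Rational Inattention and Rate Distortion Theory.'' \emph{Decisions in Economics and Finance} 43.

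Dizdar, D., and E. Kov\'a\v{c}. 2020. ``A Simple Proof of Strong Duality in the Linear Persuasion Problem.'' \emph{Games and Economic Behavior} 122.

Dworczak, P., and G. Martini. 2019. ``The Simple Economics of Optimal Persuasion.'' \emph{Journal of Political Economy} 127.

Engh, C. 2026. ``On Rational Inattention with Arbitrary Choice Sets.'' arXiv:2603.15548.

Jung, J., J. H. Kim, F. Mat\v{e}jka, and C. A. Sims. 2019. ``Discrete Actions in Information-Constrained Decision Problems.'' \emph{Review of Economic Studies} 86.

Mat\v{e}jka, F., and A. McKay. 2015. ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model.'' \emph{American Economic Review} 105.

Mensch, J. 2022. ``Screening Inattentive Buyers.'' \emph{American Economic Review} 112.

Mensch, J., D. Ravid, and J. Thereze. 2026. ``Monopoly, Quality, and Costly Information.'' arXiv:2202.09985, version of August 2026.

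Mussa, M., and S. Rosen. 1978. ``Monopoly and Product Quality.'' \emph{Journal of Economic Theory} 18.

Persson, P. 2018. ``Attention Manipulation and Information Overload.'' \emph{Behavioural Public Policy} 2.

Ravid, D., A.-K. Roesler, and B. Szentes. 2022. ``Learning before Trading: On the Inefficiency of Ignoring Free Information.'' \emph{Journal of Political Economy} 130.

Sims, C. A. 2003. ``Implications of Rational Inattention.'' \emph{Journal of Monetary Economics} 50.

Szalay, D. 2009. ``Contracts with Endogenous Information.'' \emph{Games and Economic Behavior} 65.
\par\endgroup

\appendix
\section{Proofs Appendix}

\subsection{Proof of Theorem~\ref{thm:local}}

For a signal $F$, write $a=\min\supp F$ and $b=\max\supp F$, and let
\[
c_F(\theta)=\int_\Theta\chi_s(x,S_F(x))\,(\theta-x)_+\,dx .
\]
Then $c_F''=\chi_s(\cdot,S_F)$ is continuous and positive. The cost $C$ is convex, and its derivative at $F$ in the direction $\tilde F-F$ is $\int c_F\,d(\tilde F-F)$. So $(Q,F)$ is IC if and only if $F$ maximizes $\int(V_Q-c_F)\,d\tilde F$ over $\tilde F\in\mathcal I$. We use the following result of Dworczak and Martini (2019) and Dizdar and Kov\'a\v{c} (2020), also stated in MRT's appendix.

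\medskip\noindent\textbf{Duality.} \emph{Let $u:\Theta\to\mathbb R$ be Lipschitz. A signal $F$ maximizes $\int u\,d\tilde F$ over $\mathcal I$ if and only if some convex Lipschitz $P\ge u$ equals $u$ on $\supp F$ and is affine on every interval of $F$-pooling points.}
\medskip

Following MRT, call $p:\Theta\to\mathbb R$ an $F$-\textbf{marginal price} if it is nondecreasing, it is constant near every $F$-pooling point, and $R=p+c_F'$ takes values in $[0,\bar q]$ on $[a,b]$. Its allocation is $Q_p=\min\{R_+,\bar q\}$. The next lemma is MRT's Theorem~1 with $c_F$ in place of $c$.

\begin{lemma}\label{lem:cc}
If $p$ is an $F$-marginal price, $(Q_p,F)$ is IC. If $(Q,F)$ is IC, some $F$-marginal price has $Q_p=Q$ and $V_{Q_p}\le V_Q$ on $\supp F$.
\end{lemma}

\begin{proof}
Given $p$, let $P$ be the primitive of $p$ that equals $V_{Q_p}-c_F$ at $a$. The function $V_{Q_p}-c_F-P$ has derivative $Q_p-R$ almost everywhere. This is nonnegative below $a$, zero on $[a,b]$, and nonpositive above $b$. So $P$ satisfies the duality conditions.

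Conversely, let $P$ satisfy the duality conditions for $u=V_Q-c_F$. At $\theta\in\supp F$, the convex function $P+c_F$ touches $V_Q$ from above, so it has $Q(\theta)$ as a subgradient. Hence $Q(\theta)-c_F'(\theta)$ is a subgradient of $P$. Let $p$ be a selection of subgradients of $P$ that takes these values on $\supp F$. It is an $F$-marginal price, and $Q_p=Q$ on $\supp F$. Since $P+c_F\ge V_Q\ge0$, every $\theta\in\supp F$ has
\[
V_{Q_p}(\theta)=\int_{\thmin}^\theta R_+=(P+c_F)(\theta)-\min_{[\thmin,\theta]}(P+c_F)\le V_Q(\theta).\qedhere
\]
\end{proof}

From now on, fix a seller-optimal $(Q,F)$. By Lemma~\ref{lem:cc}, we may take $Q=Q_p$ without changing $Q$ on $\supp F$. Profit is then
\begin{equation}\label{eq:profit}
\int\Bigl[\theta R(\theta)-\kappa(R(\theta))-\int_{\thmin}^\theta R_+\Bigr]F(d\theta).
\end{equation}
Let $w(\theta)=\theta-\kappa'(Q(\theta))$ and $\ell=\inf\{x:R(x)\ge0\}\le a$. As $R$ is strictly increasing, it is negative below $\ell$ and positive above $\ell$.

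\subsubsection{Allocation Perturbations}

Suppose $R^\epsilon$ takes values in $[0,\bar q]$ on $[a,b]$, and $(R^\epsilon-R)/\epsilon\to\eta$ pointwise and boundedly as $\epsilon\downarrow0$. By dominated convergence, the derivative of \eqref{eq:profit} with $F$ held fixed is
\[
D(\eta)=\int w\eta\,dF-\int_\ell^{\thmax}\eta(x)(1-F(x))\,dx .
\]
For an interval $A\subseteq\Theta$ containing $\thmax$, put $\alpha_A=\max\{\inf A,\ell\}$. Since $\int_{\alpha_A}^{\thmax}(1-F)=\int_A(\theta-\alpha_A)\,dF$,
\[
D(\mathbf 1_A)=\int_A\bigl[\alpha_A-\kappa'(Q(\theta))\bigr]F(d\theta).
\]
In particular, for $x\in[a,\thmax]$,
\[
\psi(x):=D(\mathbf 1_{(x,\thmax]})=\int_{(x,\thmax]}\bigl[x-\kappa'(Q(\theta))\bigr]F(d\theta).
\]

\begin{lemma}\label{lem:lower}
Let $r$ be a value of $p$ and $A=\{p\ge r\}$. If $a\notin A$ or $Q(a)>0$, then $D(\mathbf 1_A)\ge0$.
\end{lemma}

\begin{proof}
Let $p^\epsilon=p-\min\{(p-r+\epsilon)_+,\epsilon\}$. This is a nondecreasing function of $p$, and $p^\epsilon\le p$. The hypothesis gives $p^\epsilon(a)+c_F'(a)\ge0$ for small $\epsilon$. So $p^\epsilon$ is an $F$-marginal price, and it cannot raise profit. Finally, $(p^\epsilon-p)/\epsilon\to-\mathbf 1_A$ pointwise and boundedly.
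\end{proof}

\subsubsection{Information Perturbations}

For a value $r$ of $p$, let $U=\{p=r\}$, which is an interval. Let $X$ be the support of the restriction of $F$ to $U$. When $X$ is nonempty, let $[x_0,x_1]\subseteq[a,b]$ be its convex hull, and define on this interval
\[
\hat Q=r+c_F',\qquad \hat w(\theta)=\theta-\kappa'(\hat Q(\theta)).
\]
These functions are continuous, and they agree with $Q$ and $w$ on $U\cap[x_0,x_1]$. Note that $(x_0,x_1)\subseteq U$. Write $\xi(x)=\chi_{ss}(x,S_F(x))\ge0$.

\begin{lemma}\label{lem:pool}
For all $\theta_1<\theta_2$ in $X$,
\[
c_F''(\theta_1)\hat w(\theta_1)\le c_F''(\theta_2)\hat w(\theta_2)+\int_{\theta_1}^{\theta_2}\xi(x)\psi(x)\,dx .
\]
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$ and $\delta>0$. Let $\nu_i$ be $F$ conditioned on $U\cap(\theta_i-\delta,\theta_i+\delta)$. Let $\nu=\gamma\nu_1+(1-\gamma)\nu_2$, and let $\nu'$ be the point mass at the mean of $\nu$. Both $\nu$ and $\nu'$ are concentrated on $U\cap[x_0,x_1]$. For small $\epsilon>0$, $F^\epsilon=F+\epsilon(\nu'-\nu)$ is a signal supported in $[a,b]$, and
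\[
S_{F^\epsilon}=S_F+\epsilon s,\qquad s(x)=\int(\theta-x)_+\,(\nu'-\nu)(d\theta)\le0 .
\]
The function $s$ vanishes outside $(x_0,x_1)$.

We claim that $p$ is an $F^\epsilon$-marginal price. Any new pooling point lies in $(x_0,x_1)$, where $p$ is constant. The increasing function $R^\epsilon=p+c_{F^\epsilon}'$ equals $R$ at $a$, and it is at most $R$ because $\chi_{ss}\ge0$. It therefore takes values in $[0,\bar q]$ on $[a,b]$, proving the claim. By Lemma~\ref{lem:cc}, $(R^\epsilon,F^\epsilon)$ yields an IC outcome, with profit given by \eqref{eq:profit}.

The quotient $(R^\epsilon-R)/\epsilon$ converges uniformly to $\eta(\theta)=\int_{\thmin}^\theta\xi s\,dx$. Fubini's theorem gives $D(\eta)=\int_{x_0}^{x_1}\xi s\psi\,dx$. Differentiating profit at $\epsilon=0$, optimality implies
\[
0\ \ge\ \int\pi_Q\,d(\nu'-\nu)+\int_{x_0}^{x_1}\xi s\psi\,dx=\int\Phi\,d(\nu'-\nu),
\]
where
\[
\Phi(\theta)=\theta\hat Q(\theta)-\kappa(\hat Q(\theta))-V_Q(\theta)+\int_{x_0}^{\theta}\xi(x)\psi(x)(\theta-x)\,dx .
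\]
The function $\Phi$ is continuously differentiable on $[x_0,x_1]$, with $\Phi'(\theta)=c_F''(\theta)\hat w(\theta)+\int_{x_0}^\theta\xi\psi\,dx$. Letting $\delta\to0$ gives
\[
\Phi(\gamma\theta_1+(1-\gamma)\theta_2)\le\gamma\Phi(\theta_1)+(1-\gamma)\Phi(\theta_2).
\]
As $\gamma$ is arbitrary, $\Phi$ lies below its chord on $[\theta_1,\theta_2]$. Hence $\Phi'(\theta_1)\le\Phi'(\theta_2)$, as required.
\end{proof}

\subsubsection{Completing the Proof}

Let $\theta^*\in\supp F$ be either below $\thmax$ or an atom, and suppose $w(\theta^*)\le0$. We show that $\theta^*=\thmax$ and $w(\theta^*)=0$.

Three observations will be used. First, $Q(\theta^*)>0$, because $\kappa'(0)<\thmin$. Second, $Q$ is strictly increasing on $[a,b]$, so
\begin{equation}\label{eq:above}
\kappa'(Q(\theta))>\theta^*\quad\text{for all }\theta\in(\theta^*,b].
\end{equation}
Third, if $b<\thmax$, then $S_{F_0}(b)-S_F(b)=\int(\theta-b)_+\,dF_0>0$, so $p$ is constant near $b$.

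Take $r=p(\theta^*)$, and define $A$, $U$, and $X$ as above.

\medskip\noindent\emph{Step 1: $\theta^*\in X$.} This is clear if $\theta^*$ is an atom or if $p$ is constant near $\theta^*$, which covers the case $\theta^*=b$. So let $\theta^*<b$ have no mass. By \eqref{eq:above}, $\psi(\theta^*)<0$. If $\theta^*\notin X$, some monotone sequence $\theta_n\in\supp F\setminus U$ converges to $\theta^*$.

If the sequence increases, then $a\notin A$ and $\alpha_A=\theta^*$. Lemma~\ref{lem:lower} gives $\psi(\theta^*)=D(\mathbf 1_A)\ge0$, a contradiction. If it decreases, the sets $A_n=\{p\ge p(\theta_n)\}$ satisfy $[\theta_n,\thmax]\subseteq A_n\subseteq(\theta^*,\thmax]$. Lemma~\ref{lem:lower} gives $0\le D(\mathbf 1_{A_n})\to\psi(\theta^*)$, again a contradiction.

\medskip\noindent\emph{Step 2: $\hat w\le0$ on $X\cap[x_0,\theta^*]$.} For $x\in[x_0,\theta^*]$, let $g(x)$ be the maximum of $\hat w_+$ on $X\cap[x,\theta^*]$. Types $\theta\ge\theta^*$ contribute nonpositively to $\psi(x)$, so
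\[
\psi(x)\le\int_{(x,\theta^*)}w\,dF\le g(x).
\]
Apply Lemma~\ref{lem:pool} with $\theta_2=\theta^*$ and each $\theta_1\in X\cap[x,\theta^*)$. Since $\hat w(\theta^*)\le0$ and $\xi\ge0$,
\[
g(x)\le\frac{\max\xi}{\min c_F''}\int_x^{\theta^*}g(y)\,dy .
\]
The function $g$ is bounded, monotone, and nonnegative, so Gronwall's inequality gives $g=0$.

\medskip\noindent\emph{Step 3.} Suppose $a\in A$ and $Q(a)=0$. Then $a<\theta^*$ and $[a,\theta^*]\subseteq U$, so $a\in X$. But $\hat w(a)=a-\kappa'(0)>0$, contrary to Step~2. Lemma~\ref{lem:lower} therefore applies, and
\[
\int_A\bigl[\alpha_A-\kappa'(Q(\theta))\bigr]F(d\theta)\ge0 .
\]
Above $\theta^*$ the integrand is negative, by \eqref{eq:above} and $\alpha_A\le\theta^*$. For $F$-almost every $\theta\in A$ with $\theta\le\theta^*$, Step~2 gives $\kappa'(Q(\theta))\ge\theta\ge\alpha_A$. So the restriction of $F$ to $A$ is concentrated at $\alpha_A$, and $w$ vanishes there. Because $\theta^*\in X$, it follows that $\theta^*=\alpha_A=b$ and $w(\theta^*)=0$.

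If $b<\thmax$, then $p$ is constant near $b$, and $R$ is continuous and positive at $b$. Both $\inf A$ and $\ell$ would then be below $b$, contradicting $\alpha_A=b$. Thus $\theta^*=\thmax$.

\medskip
This proves $w>0$ on $\supp F\setminus\{\thmax\}$, and $w(\thmax)\ge0$ when $\thmax$ is an atom. If $w(\thmax)>0$ at an atom, then $Q(\thmax)<\bar q$, and slightly raising $Q(\thmax)$ alone increases profit without changing $V_Q$. So $w(\thmax)=0$. Finally, if $\thmax\in\supp F$ is not an atom, it is a limit of lower support points. The original allocation then has $\kappa'(Q(\thmax-))\le\thmax$. Resetting $Q(\thmax)$ to the efficient level keeps it monotone and changes no expected payoff. \qed

\subsection{Proofs from Section~\ref{sec:shannon}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:omega}}]
We first recall the logit characterization. By the chain rule for mutual information, an optimizing buyer learns nothing beyond what his choice reveals. He thus chooses a conditional distribution of items given $\theta$. Its mutual information is the minimum, over distributions $\Gamma$ on $M$, of its expected divergence from $\Gamma$, and the minimum is attained at the marginal distribution of items. For fixed $\Gamma$, the Gibbs variational principle says that the unique best rule has density $e^{(v(\theta,q)-t)/\lambda}/Z_\Gamma(\theta)$ with respect to $\Gamma$, where $Z_\Gamma(\theta)=\int e^{(v(\theta,q)-t)/\lambda}d\Gamma$. Its value, $\lambda\int\log Z_\Gamma\,dF_0$, is concave in $\Gamma$. So a rule with marginal $\Gamma$ is optimal if and only if it has this density and
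\begin{equation}\label{eq:logit}
\int\frac{e^{(v(\theta,q)-t)/\lambda}}{Z_\Gamma(\theta)}\,F_0(d\theta)\le1\quad\text{for all }(q,t)\in M.
\end{equation}
Equality then holds $\Gamma$-almost surely, because $\Gamma$ is the marginal.

Given $\omega$, rescale it so that $N(0)=1$. This does not affect $T$, $\sigma$, $\mu$, or $G$. Let $\Gamma$ be the image of $G$ under $q\mapsto(q,T(q))$. Since $e^{-T/\lambda}G=\omega$, we have $Z_\Gamma=Z$, the logit rule is $\sigma$, and \eqref{eq:logit} holds with equality.

Conversely, given an IC outcome, let $\omega$ be the quality marginal of $e^{-t/\lambda}\Gamma$. Then $Z=Z_\Gamma$ and quality is drawn from $\sigma_\theta$. Condition \eqref{eq:logit} gives $t=\lambda\log N(q)$ almost surely and, applied to $(0,0)$, gives $N(0)\le1$. So $t\le T(q)$. Since $q$ determines the item, the posterior is $\mu_q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:shannon}}]
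Write $\pi=T-\kappa$ and $\Pi(\omega)=\int\pi N\,d\omega$. The function $\Pi$ is invariant to rescaling $\omega$. It is weakly continuous on probability measures, because weak convergence of $\omega$ implies uniform convergence of $Z$, $N$, and $T$. So it has a maximizer. By Lemma~\ref{lem:omega}, a seller-optimal outcome exists, and any $\omega$ representing one maximizes $\Pi$. Fix such an $\omega$.

\medskip\noindent\emph{Step 1: the first-order condition.} Fix $r\in[0,\bar q]$, perturb $\omega$ to $\omega+\epsilon\delta_r$, and let dots denote right derivatives at $\epsilon=0$. The functions $e^{v/\lambda}$, $Z$, and $N$ are bounded and bounded away from zero, so we may differentiate under the integrals. Put $\zeta=\dot Z/Z=e^{v(\cdot,r)/\lambda}/Z$, so that $\zeta\,dF_0=N(r)\,d\mu_r$. Then
\[
\dot N(q)=-N(q)\int\zeta\,d\mu_q,\qquad \dot T(q)=\lambda\int\zeta\,d\mu_0-\lambda\int\zeta\,d\mu_q .
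\]
Define
\begin{equation}\label{eq:h}
h(\theta)=\lambda(1-\rho(\theta))+\int\pi\,d\sigma_\theta,\qquad \Psi(q)=\pi(q)-\int h\,d\mu_q .
\end{equation}
Using $G(dq)\mu_q(d\theta)=F_0(d\theta)\sigma_\theta(dq)$,
\[
\dot\Pi=\pi(r)N(r)+\int\dot T\,dG+\int\pi\dot N\,d\omega=\pi(r)N(r)-\int\zeta h\,dF_0=N(r)\Psi(r).
\]
Optimality gives $\Psi\le0$ on $[0,\bar q]$. Since $\int\rho\,dF_0=1$, we also have $\int\Psi\,dG=0$. By continuity, $\Psi=0$ on $\supp G$. Every $\sigma_\theta$ has the same support as $G$, so substituting $\pi(q)=\int h\,d\mu_q$ into \eqref{eq:h} yields
\begin{equation}\label{eq:fixed}
h=\lambda(1-\rho)+Kh .
\end{equation}

\medskip\noindent\emph{Step 2: monotonicity.} Because $v$ is supermodular, the families $(\mu_q)$ and $(\sigma_\theta)$ are increasing in the likelihood-ratio order. Hence $K$ maps nondecreasing functions to nondecreasing functions. For $q>0$, $v(\theta,q)=\int_0^qv'(\theta,y)\,dy$ is strictly increasing in $\theta$. So $-\rho$ is nondecreasing, and it is strictly increasing if $\supp G\ne\{0\}$. Each $-K^n\rho$ is therefore nondecreasing.

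Some $\delta>0$ has $\mu_q\ge\delta F_0$ for all $q$. So $K$ multiplies the oscillation $\sup f-\inf f$ of a bounded function by at most $1-\delta$. Iterating \eqref{eq:fixed},
\[
h=\lambda\sum_{n<j}(1-K^n\rho)+K^jh,
\]
and the oscillation of the last term vanishes as $j\to\infty$. Thus, for every $q\in[0,\bar q]$,
\[
W(q):=\frac1\lambda\Cov_{\mu_q}\bigl(v'(\cdot,q),h\bigr)=\sum_{n=0}^\infty\Cov_{\mu_q}\bigl(v'(\cdot,q),-K^n\rho\bigr).
\]
Each term is the covariance of two nondecreasing functions, and so is nonnegative. If $\supp G\neq\{0\}$, the first term is positive, because both functions are strictly increasing and $\mu_q$ is non-degenerate.

\medskip\noindent\emph{Step 3: the distortion.} Differentiating \eqref{eq:omega} in $q$ gives $T'(q)=\int v'(\theta,q)\,\mu_q(d\theta)$ and $\frac{d}{dq}\int h\,d\mu_q=W(q)$. Hence
\[
\Psi'(q)=\int v'(\theta,q)\,\mu_q(d\theta)-\kappa'(q)-W(q).
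\]
Every $q\in\supp G$ maximizes $\Psi$. So $\Psi'(q)\ge0$ if $q>0$, with equality if also $q<\bar q$. This proves part~(i).

Under the assumptions of part~(ii), $\Psi$ is real analytic on a neighborhood of $[0,\bar q]$, because Laplace transforms of compactly supported measures are entire and $N>0$. Moreover, $\Psi'(\bar q)\le\int\theta\,d\mu_{\bar q}-\thmax<0$, so $\Psi$ is not identically zero. It therefore has finitely many zeros in $[0,\bar q]$, and these include $\supp G$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:up}}

In this subsection priors are finite, and we regard $C$ as a function of the distribution of posterior probability vectors. Adding $\Delta$ to all values, and $\Delta q$ to all transfers and to $\kappa$, then changes neither party's payoff. The measures $J$ are also unchanged by such a shift. We may therefore build examples with negative values and shift them at the end.

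For small $\delta>0$, let $\tau_\delta$ reveal the lowest value with total probability $\delta$, and otherwise send a single common message.

\begin{lemma}\label{lem:distract}
Fix a finite prior on $\mathbb R$ and a continuous cost $C$ with $C(\tau_\delta)/\delta\to\beta$ as $\delta\downarrow0$. Let $0<q_0<\bar q$ and $k>\thmax$. Suppose some IC outcome has $q\ge q_0$ almost surely and
\begin{equation}\label{eq:gain}
\Pi^*:=\E[t-k(q-q_0)]>q_0\thmin+\beta .
\end{equation}
Then, after a shift of values, there is a smooth, increasing, and strongly convex $\kappa$ as in Section~\ref{sec:model} for which seller-optimal outcomes exist and each of them has $\kappa'(q)>\thmax$ with positive probability.
\end{lemma}

\begin{proof}
Let $B=\max\{|\thmin|,|\thmax|\}$. For large $n$, choose a smooth $g_n$ on $[0,\bar q]$ with
\[
g_n'>0,\qquad g_n\le-n\ \text{ on }[0,q_0-1/n],\qquad g_n(q_0)=\thmax,\qquad g_n\le k .
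\]
If marginal production cost is $g_n$, profit equals $\E[t-\int_{q_0}^qg_n]$ up to a constant, which we drop. The outcome in the statement earns at least $\Pi^*$. We claim that, for all large $n$, every IC outcome with $q\le q_0$ almost surely earns less than $\Pi^*$.

Suppose not, and along a subsequence take such outcomes earning at least $\Pi^*$. Write $t_n=\E[t]$ and $e_n=\E[q_0-q]$. For $q\le q_0$ we have $\int_q^{q_0}g_n\le B/n-n(q_0-q-1/n)_+$. Hence
\[
\Pi^*\le t_n+B/n\qquad\text{and}\qquad \Pi^*\le t_n+B/n+1-ne_n .
\]
Participation gives $t_n\le Bq_0$. So $e_n\to0$ and $\liminf t_n\ge\Pi^*$.

The buyer's payoff is at most $\theta_0q_0+Be_n-t_n$. By averaging, the menu contains an item $(q',t')$ with $q'\le q_0$ and $t'+B(q_0-q')\le t_n+Be_n$. This item gives each value $\theta$ at least $\theta q_0-t_n-Be_n$. The buyer could acquire $\tau_\delta$, walk away if the lowest value is revealed, and buy this item otherwise. That would give him at least
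\[
q_0(\theta_0-\delta\thmin)-(1-\delta)(t_n+Be_n)-C(\tau_\delta).
\]
Incentive compatibility thus requires $\delta(t_n-q_0\thmin)\le C(\tau_\delta)+2Be_n$. Let $n\to\infty$, divide by $\delta$, and let $\delta\to0$. We get $\Pi^*\le q_0\thmin+\beta$, contradicting \eqref{eq:gain}. This proves the claim.

Fix a large $n>B$, shift values by $\Delta>-g_n(0)$, and set $\kappa(q)=\Delta q+\int_0^qg_n$. The assumptions of Section~\ref{sec:model} hold, and $\kappa'(q_0)$ equals the new highest value. An optimum exists because $C$ is continuous. By the claim, every optimum has $q>q_0$ with positive probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:up}}]
Part~(i) follows from Theorems~\ref{thm:local} and~\ref{thm:shannon}. For part~(ii), let $\lambda_0=\phi'(0)$. Since $\phi$ is convex and not linear, $\phi'(z)>\lambda_0$ for all large $z$. We verify the hypotheses of Lemma~\ref{lem:distract} in each case.

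\medskip\noindent\emph{Case 1: $J$ is given by \eqref{eq:J}.} Choose $d>0$ so that $z=(c(d)+c(-d))/2$ satisfies $\lambda:=\phi'(z)>\lambda_0$. For $L\ge2d$, take the prior on $\{-L,2d\}$ with mean zero. Under $\tau_\delta$ we have $J=\delta c(-L)+o(\delta)$, so $\beta=\lambda_0c(-L)$.

Offer the allocation $Q(\theta)=\lambda[c'(\theta)-c'(-L)]$, with $\bar q=Q(2d)$. Under any signal $F$,
\[
\int V_Q\,dF=\lambda\bigl[J-c(-L)-Lc'(-L)\bigr].
\]
The buyer therefore maximizes $\lambda J-\phi(J)$, which is largest at $J=z$. So the signal with equally likely realizations $\pm d$ is IC.

Let $q_0=Q(-d)>0$ and $k=3d$. Under this signal, neither $\E[\theta Q(\theta)]$ nor $\E[q-q_0]$ depends on $L$. Hence, for a constant $E_0$ independent of $L$,
\begin{align*}
\Pi^*&=\lambda c(-L)+\lambda Lc'(-L)+E_0,\\
q_0\thmin+\beta&=\lambda_0c(-L)+\lambda Lc'(-L)-\lambda Lc'(-d).
\end{align*}
The difference is $(\lambda-\lambda_0)c(-L)+\lambda Lc'(-d)+E_0$. It is positive for large $L$, because $c(-L)/L\to\infty$.

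\medskip\noindent\emph{Case 2: $J$ is mutual information.} Choose $z$ with $\lambda_1:=\phi'(z)>\lambda_0$, and an integer $n$ with $\log n>z$. Consider the experiment that sends message $j\in\{1,\dots,n\}$ with probability
\[
\frac{\omega_je^{\gamma(j-1)\theta}}{Y(\theta)},\qquad\text{where }\ \omega_j=e^{-\gamma j^2/2},\quad Y(\theta)=\sum_{i=1}^n\omega_ie^{\gamma(i-1)\theta}.
\]
Given $\theta$, this probability is proportional to $e^{-\gamma(j-\theta)^2/2}$. Under the uniform prior on $\{1,\dots,n\}$, the experiment's mutual information thus tends to $\log n$ as $\gamma\to\infty$. Fix $\gamma>0$ so that it exceeds $z$.

Now let the prior put mass $e^{-L/\lambda_1}$ on $-L$ and spread the rest uniformly on $\{1,\dots,n\}$. Let $I_L\le\log n$ be the experiment's mutual information under this prior. The mass on $-L$ vanishes as $L\to\infty$, so $I_L>z$ for large $L$. Then $\lambda:=\phi'(I_L)$ lies in $[\lambda_1,\phi'(\log n)]$.

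Apply Lemma~\ref{lem:omega}, whose proof does not use the sign of $\theta$, with this $\lambda$ and with
\[
\omega=\sum_j\omega_j\delta_{q_j},\qquad q_j=1+\lambda\gamma(j-1),\qquad \bar q=q_n .
\]
Here $Z(\theta)=e^{\theta/\lambda}Y(\theta)$, so the choice rule $\sigma$ is the experiment above. It is optimal under the cost $\lambda I$. It is then also optimal under $\phi(I)$, because $\phi(I)\ge\phi(I_L)+\lambda(I-I_L)$.

The prices are $T(q_j)=\lambda\log(N(q_j)/N(0))$. Since $Y\ge\omega_1$ and $\lambda\ge\lambda_1$,
\[
N(0)=\int\frac{e^{-\theta/\lambda}}{Y(\theta)}\,F_0(d\theta)\le\frac{1+e^{L/\lambda-L/\lambda_1}}{\omega_1}\le\frac2{\omega_1}.
\]
Keeping only the term $\theta=1$ gives $N(q_j)\ge1/(2nY(1))$ for large $L$. So, with $q_0=1$ and $k=n+1$, the quantity $\Pi^*$ is bounded below as $L\to\infty$.

On the other hand, $I(\tau_\delta)=\delta L/\lambda_1+O(\delta^2)$ for fixed $L$, so $\beta=\lambda_0L/\lambda_1$. Thus $q_0\thmin+\beta=-L(1-\lambda_0/\lambda_1)\to-\infty$, and \eqref{eq:gain} holds for large $L$.
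\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:three}}]
We reproduce Case~1 above with $c(x)=x^2/2$, $\phi(z)=e^z-1$, and $d=1$. Take the values $-L$, $0$, and $2$, with $L\ge2$. For a belief $\mu$, let $m(\mu)$ be its mean, and define
\[
y(\mu)=\frac{L^2}2\bigl(1-2\mu(\{0\})\bigr),\qquad H(\mu)=\exp\Bigl(\frac{m(\mu)^2}2-y(\mu)\Bigr).
\]
The pair $(m,y)$ gives affine coordinates on the simplex. In these coordinates the Hessian of $H$ is $H\cdot\left(\begin{smallmatrix}1+m^2&-m\\-m&1\end{smallmatrix}\right)$, which is positive definite. So $H$ is real analytic and strongly convex on the simplex.

Let the prior be the full-support belief with $m=y=0$. Every feasible $\tau$ has $\int y\,d\tau=0$, so Jensen's inequality gives
\[
C(\tau)=\int H\,d\tau-1\ \ge\ \phi\Bigl(\int c(m)\,d\tau\Bigr).
\]
Beliefs with $y=0$ attain every mean in $[-L/2,1]$. The buyer can therefore split the prior equally between the beliefs $(m,y)=(\pm1,0)$, and the inequality is an equality for this split. Hence the outcome constructed in Case~1 remains IC, with the same $q_0$, $k$, and $\Pi^*$.

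Under $\tau_\delta$, the revealing posterior has $(m,y)=(-L,L^2/2)$, where $H=1$. The other posterior has $(m,y)=\frac{\delta}{1-\delta}(L,-L^2/2)$. So $C(\tau_\delta)=\delta L^2/2+o(\delta)$, and $\beta$ is also the same as in Case~1. Inequality \eqref{eq:gain} thus holds for large $L$, and Lemma~\ref{lem:distract} applies.
\end{proof}

\end{document}
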